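# A Trichotomy for the Iterated Viscosity Limit in Triple Hierarchical Variational Inequalities with Affine Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid steepest descent viscosity method for a triple hierarchical variational inequality defined by nonexpansive mappings $T$ and $V$ on a real Hilbert space. Its inner limit $x_t$ is a fixed point of $tV+(1-t)T$. For solvable problems with affine $T$ and $V$, we prove a trichotomy governed by the linear part of $I-T$. If this operator is Fredholm, then $x_t$ always exists and its error is $O(t)$. If it has finite rank $r$, the same holds unless $x_t$ exists for fewer than $r$ values of $t$. For every other affine $T$ with a fixed point, each lower semicontinuous $m:(0,1)\to(0,\infty]$ with $\inf m(t)/t>0$ is exactly the error for some affine $V$, the value $\infty$ meaning that $x_t$ does not exist. Even for nonlinear mappings, no other nonzero function can be the distance from the solution to the fixed point set of $tV+(1-t)T$.

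## 1. Introduction and Formulations

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $T,V:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. The hierarchical variational inequality problem (HVIP) of Moudafi and Maingé [4] and Xu [5] asks for $x^*\in\mathrm{Fix}(T)$ with

$$\langle (I-V)x^*,\,x-x^*\rangle\ge0,\quad\forall x\in\mathrm{Fix}(T).\tag{1.1}$$

We write $S$ for its solution set.

Problems with a third level were studied by Iiduka [6]. We use the formulation of Ceng, Ansari, and Wen [1]. Its data are a $\kappa$-Lipschitzian, $\eta$-strongly monotone $F:C\to H$, an $L$-Lipschitzian $f:C\to H$, and constants $0<\mu<2\eta/\kappa^2$ and $\gamma\ge0$ with $\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Since $\tau\le\mu\eta$, the operator $G=\mu F-\gamma f$ is strongly monotone with constant $\mu\eta-\gamma L$. When $S\neq\emptyset$, the triple hierarchical variational inequality problem (THVIP)

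$$x^*\in S,\qquad\langle Gx^*,\,x-x^*\rangle\ge0,\quad\forall x\in S,\tag{1.2}$$

therefore has exactly one solution.

The method of [1] builds on the viscosity method of Moudafi [2] and the hybrid steepest descent method of Yamada [3]. For $s,t\in(0,1)$, it defines $x_{s,t}$ by

$$W_t=tV+(1-t)T,\qquad x_{s,t}=P_C\big[s\gamma f(x_{s,t})+(I-s\mu F)W_tx_{s,t}\big].\tag{1.3}$$

By [1, Theorem 3.3], which extends [5, Theorem 3.2], the limits $x_t=\lim_{s\to0}x_{s,t}$ exist and converge in norm to $x^*$ as $t\to0$, under two hypotheses. The first is that

$$\mathcal E(T,V):=\{t\in(0,1):\mathrm{Fix}(W_t)\ne\emptyset\}\tag{1.4}$$

is all of $(0,1)$. The second is that

$$S\neq\emptyset\quad\text{and}\quad\lim_{t\to0}\operatorname{dist}(p,\mathrm{Fix}(W_t))=0,\quad\forall p\in S.\tag{A}$$

We ask what remains of this theorem without these hypotheses when $C=H$ and both mappings are affine. In that case $A$ and $B$ denote the linear parts of $I-T$ and $I-V$. This setting already contains a classical method.

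*Example 1.1.* Let $K$ be a closed subspace of $H$, and let $g(x)=\frac12\langle Bx,x\rangle-\langle b,x\rangle$ with $B$ self-adjoint and $0\le B\le I$. Put $T=P_K$ and $V=I-\nabla g$. Then $S=\operatorname{Argmin}_Kg$ and

$$\mathrm{Fix}(W_t)=\operatorname*{Argmin}_{x\in H}\Big\{g(x)+\frac{1-t}{2t}\operatorname{dist}(x,K)^2\Big\}.\tag{1.5}$$

Thus $x_t$ follows the quadratic penalty path of a convex quadratic program. Here $A=P_{K^\perp}$. This operator is Fredholm exactly when $\dim K<\infty$, and it has finite rank exactly when $\dim K^\perp<\infty$.

Other work on such problems lets the parameters move together. Cianciaruso et al. [7] showed that the joint limit of the double net need not exist, and Zeng et al. [8] examined limits along curves. For diagonal algorithms under error bounds or summability conditions, see [9, 10].

Weakly but not strongly convergent fixed point iterations were constructed by Genel and Lindenstrauss [11], by Hundal [12], and recently by Bauschke and Tung [13]. Such examples must be nonlinear, because the iterates of an averaged affine mapping with a fixed point converge in norm [14].

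Fixed points of averages of two resolvents were studied by Wang and Bauschke [15]. The closest result to ours that we know is due to Komisarski and Paszkiewicz [16]. They proved that the set of $\alpha$ for which a composition of three or more $\alpha$-relaxed projections onto convex sets has a fixed point can be any $F_\sigma$ subset of $[0,1]$ containing $0$. Their mappings are nonlinear, and their theorem prescribes only whether fixed points exist. In linear theory, $F_\sigma$ sets arise as point spectra [17].

In this paper, we fix an arbitrary affine nonexpansive $T$ with a fixed point and let $V$ range over the affine nonexpansive mappings with $S\neq\emptyset$. If $A$ is Fredholm, both hypotheses of [1, Theorem 3.3] hold automatically. If $A$ has finite rank $r$, both hold as soon as $\mathcal E(T,V)$ has $r$ elements, and this number is optimal when $\dim H=\infty$. In every remaining case, the error $\|x_t-x^*\|$ can be prescribed exactly, subject only to lower semicontinuity and a lower bound $ct$. In that case the curve $x_t$ can also be made to reproduce, within any $\varepsilon>0$, all distances along a given weakly continuous curve $[0,1]\to\ell^2$. The last case includes Example 1.1 whenever $K$ and $K^\perp$ are infinite-dimensional.

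## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and the distance to the empty set is $\infty$. We use three known results.

**Lemma 2.1** (demiclosedness; see [18]). *If $W:C\to C$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$, and $\|x_n-Wx_n\|\to0$, then $Wx=x$.*

**Lemma 2.2** (see [1, Theorem 3.5], with both mappings equal to $W_t$). *If $t\in\mathcal E(T,V)$, then $x_{s,t}$ converges in norm, as $s\to0$, to the unique $x_t\in\mathrm{Fix}(W_t)$ such that $\langle Gx_t,x-x_t\rangle\ge0$ for all $x\in\mathrm{Fix}(W_t)$.*

If $t\notin\mathcal E(T,V)$, then $\|x_{s,t}\|\to\infty$ as $s\to0$. Indeed, $\|x_{s,t}-W_tx_{s,t}\|\le s\|\gamma f(x_{s,t})-\mu FW_tx_{s,t}\|$, so a bounded sequence $x_{s_n,t}$ with $s_n\to0$ would produce a fixed point by Lemma 2.1.

**Lemma 2.3** (see [5, Proposition 3.1] and [1, Corollary 3.2]). *Suppose that $z_t\in\mathrm{Fix}(W_t)$ stays bounded as $t\to0$. If $I-V$ is strictly monotone, then $z_t$ converges weakly to the solution of (1.1). If $I-V$ is strongly monotone, the convergence is in norm.*

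Let $\mathcal D$ be the set of linear operators $D$ on $H$ with $\|I-D\|\le1$, or equivalently

$$\|Dx\|^2\le2\langle Dx,x\rangle,\quad\forall x\in H.\tag{2.1}$$

This set is convex and closed under adjoints. By (2.1), the conditions $Dx=0$, $\langle Dx,x\rangle=0$, and $D^*x=0$ are equivalent. Hence

$$\overline{\operatorname{ran}D}=(\ker D)^\perp,\tag{2.2}$$

and $D$ is Fredholm exactly when it has closed range and finite-dimensional kernel.

For $\sigma>0$ and $t\in[0,1]$, put $\psi_\sigma(t)=(1-t+t\sigma)^{-1}$.

**Lemma 2.4.** (a) *If $\Sigma$ is an infinite subset of a compact interval in $(0,\infty)$, then the span of $\{\psi_\sigma:\sigma\in\Sigma\}$ is dense in $C[0,1]$.*

(b) *Let $\mathcal R_1,\mathcal R_2,\dots$ be dense subspaces of $C[0,1]$. Let $q:[0,1]\to(0,\infty]$ be lower semicontinuous and not identically $\infty$. Then $q=\sum_kr_k^2$ pointwise for some $r_k\in\mathcal R_k$.*

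*Proof.* (a) Suppose that a finite signed measure $\omega$ annihilates these functions. The function $\sigma\mapsto\int\psi_\sigma\,d\omega$ is holomorphic in the right half-plane and its zeros accumulate there, so it vanishes identically. Its $j$th derivative at $1$ is $(-1)^jj!\int t^j\,d\omega$. Thus $\omega$ annihilates all polynomials, and $\omega=0$.

(b) The continuous functions

$$q_k(t)=\frac{k}{k+1}\min_{t'\in[0,1]}\big(q(t')+k|t-t'|\big)$$

satisfy $0=q_0<q_1<q_2<\cdots$ and converge pointwise to $q$. We choose $r_k$ recursively so that $q_{k-1}<\sum_{i\le k}r_i^2<q_k$. For this it suffices to take $r_k$ uniformly close to the square root of the positive continuous function $\frac12(q_{k-1}+q_k)-\sum_{i<k}r_i^2$. □

Let $m:(0,1)\to(0,\infty]$ be lower semicontinuous, and let $y:[0,1]\to\ell^2$ be weakly continuous with $y(0)=0$. We call $(m,y)$ *admissible* if

$$\Big(y\equiv0\ \text{ and }\ \inf_t\frac{m(t)}{t}>0\Big)\qquad\text{or}\qquad\inf_tm(t)>0.\tag{2.3}$$

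The next lemma encodes such a pair in the preimage of a curve with elementary rational coordinates.

**Lemma 2.5.** *Let $(m,y)$ be admissible, and let $\sigma_1,\sigma_2,\dots$ be distinct points of a compact interval in $(0,\infty)$. There exist a separable Hilbert space $Z$, an injective linear operator $\Pi:Z\to\ell^2$ with dense range and $\|\Pi\|\le1$, and $\beta\in\ell^2$ such that the curve*

$$w(t)=\big(t\beta_n\psi_{\sigma_n}(t)\big)_{n\ge1}\tag{2.4}$$

*has the following properties.*

(a) *For $t\in(0,1)$, $w(t)\in\operatorname{ran}\Pi$ if and only if $m(t)<\infty$. Also, $w(1)\in\operatorname{ran}\Pi$.*

(b) *If $m(t)$ and $m(t')$ are finite, the points $\zeta_t=\Pi^{-1}w(t)$ satisfy*

$$\begin{gathered}\|\zeta_t\|^2=m(t)^2+\|y(t)\|^2,\\ 0\le\|\zeta_t-\zeta_{t'}\|-\|y(t)-y(t')\|\le m(t)+m(t').\end{gathered}\tag{2.5}$$

*Proof.* Choose $c>0$ with $m(t)\ge ct$ for all $t$, and with $m\ge c$ if $y\not\equiv0$. Choose $\beta_n>0$ with $\sum_n\beta_n^2\|\psi_{\sigma_n}\|_\infty^2\le c^2/4$. Since $\psi_\sigma(0)=1$, we have $\beta\in\ell^2$.

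Partition the positive integers into infinite sets $I_{j,k}$, where $j\ge0$ and $k\ge1$. By Lemma 2.4(a), each space $\mathcal R_{j,k}=\operatorname{span}\{\psi_{\sigma_n}:n\in I_{j,k}\}$ is dense in $C[0,1]$. The coordinates $y_j$ $(j\ge1)$ of $y$ are continuous and vanish at $0$, so they are uniform limits of polynomials divisible by $t$. Hence there are $r_{j,k}\in\mathcal R_{j,k}$ with

$$|t\,r_{j,k}(t)-y_j(t)|\le c\,2^{-j-k},\quad\forall t\in[0,1],\ j,k\ge1.\tag{2.6}$$

If $y\equiv0$, we take all these $r_{j,k}$ to be zero. The function

$$h(t)=\|w(t)\|^2+\sum_{j,k\ge1}\big(t\,r_{j,k}(t)-y_j(t)\big)^2$$

is continuous on $[0,1]$ by uniform convergence, and $h\le m^2/4+m^2/9\le m^2/2$ on $(0,1)$. Define

$$q(t)=\frac{m(t)^2-h(t)}{t^2}\quad(0<t<1),\qquad q(0)=q(1)=\frac{c^2}{2}.$$

Then $q\ge c^2/2$, and $q$ is lower semicontinuous on $[0,1]$. Lemma 2.4(b) gives $r_{0,k}\in\mathcal R_{0,k}$ with $\sum_kr_{0,k}^2=q$.

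For $j\ge0$ and $k\ge1$, there is a linear functional $\lambda_{j,k}$ on $\ell^2$ such that $\lambda_{j,k}(w(t))=t\,r_{j,k}(t)$ and $\lambda_{j,k}$ involves only finitely many coordinates, all in $I_{j,k}$. Let $Z$ consist of all triples $(\xi,w,v)$ of square summable families $\xi=(\xi_j)_{j\ge1}$, $w=(w_n)_{n\ge1}$, and $v=(v_{j,k})_{j\ge0,k\ge1}$ such that

$$v_{j,k}=\lambda_{j,k}(w)-\xi_j,\quad\forall j\ge0,\ k\ge1,\tag{2.7}$$

where $\xi_0:=0$. This is a closed subspace of the Hilbert direct sum. Put $\Pi(\xi,w,v)=w$.

Since $v_{j,k}\to0$ as $k\to\infty$, equation (2.7) forces $\xi_j=\lim_k\lambda_{j,k}(w)$. Thus $w$ determines $\xi$ and $v$, and $\Pi$ is injective. If $w$ has finite support, only finitely many $\lambda_{j,k}(w)$ are nonzero, so $w$ has a preimage with $\xi=0$. Hence the range of $\Pi$ is dense.

By (2.6), the only possible preimage of $w(t)$ is $(y(t),w(t),v(t))$, with $v(t)$ given by (2.7). For this triple,

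$$\|w(t)\|^2+\sum_{j\ge0,\,k\ge1}v_{j,k}(t)^2=h(t)+t^2q(t).$$

The right-hand side equals $m(t)^2$ for $0<t<1$ and is finite for $t=1$. This gives (a) and the identity in (2.5). The inequalities follow because $\zeta_t$ is the orthogonal sum of $y(t)$ and a vector of norm $m(t)$. □

Our last lemma transplants this model into a given operator without creating new solutions. The recursive choice of vectors in its proof is familiar from the theory of the essential numerical range [19], and the construction of $J$ is Douglas's factorization argument [20].

**Lemma 2.6.** *Let $D\in\mathcal D$ be neither Fredholm nor of finite rank, and let $Z,\Pi$ be as in Lemma 2.5.*

(a) *There exist a positive null sequence $\{\rho_n\}$, a linear isometry $U:Z\to H$, and a linear operator $J:\ell^2\to H$ with $\|J\|^2\le2$ such that $R:=\operatorname{diag}(\rho_n)\Pi$ is injective, has dense range, and satisfies*

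$$DU=JR,\qquad J^*U=R.\tag{2.8}$$

(b) *Let $M$ be a diagonal operator on $\ell^2$ with entries in $[1/5,1/4]$, and put*

$$D'=JMJ^*+\tfrac12(I-UU^*).\tag{2.9}$$

*Then $D'$ is self-adjoint and injective, and $0\le D'\le I$. For $a,a'>0$ and $u\in\ell^2$,*

$$aDx+a'D'x=Ju\iff x=U\zeta\ \text{ for some }\zeta\in Z\text{ with }(aI+a'M)R\zeta=u.\tag{2.10}$$

*Proof.* (a) Write $\varphi(x)=\langle Dx,x\rangle$, and let $Y$ be a closed subspace of finite codimension. The infimum of $\varphi$ on the unit sphere of $Y$ is $0$. Otherwise $D$ would be bounded below on $Y$, and would have closed range and finite-dimensional kernel.

Since $D$ has infinite rank, $(\ker D)^\perp$ contains a subspace $H_n$ of dimension $3n$ for every $n$. Let $\alpha_n>0$ be the minimum of $\varphi$ on the unit sphere of $H_n$. If $\operatorname{codim}Y<3n$, then $Y$ contains a unit vector of $H_n$. The unit sphere of $Y$ is connected, so

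$$\operatorname{codim}Y<3n\ \Longrightarrow\ (0,\alpha_n]\subset\{\varphi(x):x\in Y,\ \|x\|=1\}.\tag{2.11}$$

Choose $\rho_n>0$ decreasing to $0$ with $\rho_n^2\le\alpha_n$. Then $R$ is compact and injective, and it has dense range. Hence $Z$ has an orthonormal basis $\{g_n\}$ of eigenvectors of $R^*R$, with eigenvalues $a_1\ge a_2\ge\cdots>0$. When the first $n-1$ coordinates of $\Pi\zeta$ vanish, $\|R\zeta\|\le\rho_n\|\zeta\|$. The min–max principle therefore gives $a_n\le\rho_n^2\le\alpha_n$.

By (2.11), we can choose unit vectors $e_n$ recursively so that $\varphi(e_n)=a_n$ and $e_n$ is orthogonal to $e_k$, $De_k$, and $D^*e_k$ for all $k<n$. Define $Ug_n=e_n$. Then $U$ is an isometry and $U^*DU=R^*R$. By (2.1),

$$\|DU\zeta\|^2\le2\langle DU\zeta,U\zeta\rangle=2\|R\zeta\|^2.$$

So $R\zeta\mapsto DU\zeta$ extends to an operator $J$ on $\ell^2$ with $\|J\|^2\le2$. Finally, $U^*JR=R^*R$ and $R$ has dense range, so $U^*J=R^*$.

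(b) Both summands in (2.9) are self-adjoint and lie between $0$ and $I/2$. If $D'x=0$, then $x=U\zeta$ for some $\zeta$ and $0=J^*x=R\zeta$, whence $x=0$. Since $D'U=JMR$, the implication from right to left in (2.10) is immediate.

Conversely, suppose that $aDx+a'D'x=Ju$. Write $x=U\zeta+p$ with $p\perp\operatorname{ran}U$. After division by $a$, the equation becomes

$$Jv+Dp=-\nu p,\qquad v:=R\zeta+\frac{a'MJ^*x-u}{a},\quad\nu:=\frac{a'}{2a}.\tag{2.12}$$

Choose $\zeta^k\in Z$ with $R\zeta^k\to v$, and put $x^k=U\zeta^k+p$. Then $Dx^k=J(R\zeta^k-v)-\nu p$, so

$$0\le\langle Dx^k,x^k\rangle=\langle R\zeta^k-v,\ R\zeta^k+J^*p\rangle-\nu\|p\|^2\longrightarrow-\nu\|p\|^2.$$

Thus $p=0$ and $Jv=0$. It follows that $R^*v=U^*Jv=0$, so $v=0$. Since now $J^*x=R\zeta$, this says that $(aI+a'M)R\zeta=u$. □

## 3. Error Curves and Convergence Results

We begin with the restrictions that hold for all nonexpansive mappings.

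**Proposition 3.1.** *Let $T,V:C\to C$ be nonexpansive, let $p\in\mathrm{Fix}(T)$, and put $d(t)=\operatorname{dist}(p,\mathrm{Fix}(W_t))$.*

(a) *The function $d$ is lower semicontinuous on $(0,1)$. In particular, $\mathcal E(T,V)$ is an $F_\sigma$ set.*

(b) *Either $d\equiv0$ or $\inf_td(t)/t>0$.*

(c) *If $\mathrm{Fix}(W_t)=\{z_t\}$ for all $t$ and $\{z_t\}$ is bounded, then $t\mapsto z_t$ is weakly continuous on $(0,1)$.*

*Proof.* Let $t_n\to t\in(0,1)$, and let $z^n\in\mathrm{Fix}(W_{t_n})$ be bounded. Then

$$\|z^n-W_tz^n\|=|t_n-t|\,\|Vz^n-Tz^n\|\longrightarrow0.$$

By Lemma 2.1, all weak cluster points of $\{z^n\}$ lie in $\mathrm{Fix}(W_t)$. This proves (c). With the weak lower semicontinuity of the norm, it also proves (a), since $\mathcal E(T,V)=\bigcup_n\{d\le n\}$.

If $Vp=p$, then $d\equiv0$. Otherwise (b) follows from the estimate

$$t\|p-Vp\|=\|p-W_tp\|\le\|p-z\|+\|W_tz-W_tp\|\le2\|p-z\|,\quad\forall z\in\mathrm{Fix}(W_t).\qquad\square$$

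From now on, $C=H$. We first treat the two cases in which the method is well behaved.

**Theorem 3.2.** *Let $T,V:H\to H$ be affine and nonexpansive with $S\ne\emptyset$. Assume that one of the following holds:*

(i) *$A$ is Fredholm;*

(ii) *$A$ has finite rank $r$, and $\mathcal E(T,V)$ has at least $r$ elements.*

*Then there is a real-analytic $u:[0,1)\to H$ such that*

$$\mathrm{Fix}(W_t)=S+t\,u(t),\quad\forall t\in(0,1).\tag{3.1}$$

*In particular, (A) holds. Moreover, $\|x_t-x^*\|=O(t)$ as $t\to0$, where $x^*$ solves the THVIP (1.2).*

*Proof.* After a translation, $0\in S$, so $Tx=x-Ax$ and $Vx=x-Bx+b$. Put $K=\ker A$. A point $x$ lies in $S$ exactly when $x\in K$ and $Bx-b\in K^\perp$. In particular, $b\in K^\perp$. If $x\in K$ and $Bx\in K^\perp$, then $\langle Bx,x\rangle=0$ and so $Bx=0$. Therefore

$$S=\{x\in K:Bx\in K^\perp\}=K\cap\ker B.\tag{3.2}$$

Both $A$ and $B$ vanish on $S$. By (2.2), their ranges lie in $S^\perp$, as does $b$. To prove (3.1), we may thus restrict everything to $S^\perp$ and assume that $S=\{0\}$.

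Put $D_t=(1-t)A+tB$ and $X=\{x:Bx\in K^\perp\}$. For $t\in[0,1)$, let $\Lambda_t:X\to K^\perp$ be the restriction of $D_t$. Each $\Lambda_t$ is injective, by (2.1) and (3.2). For $t>0$, we have $D_tx\in K^\perp$ exactly when $x\in X$. Hence

$$\mathrm{Fix}(W_t)=\{x\in X:\Lambda_tx=tb\},\quad\forall t\in(0,1).\tag{3.3}$$

Assume (i). Then $A$ is bounded below on $K^\perp$, and $B$ is injective on the finite-dimensional space $K$. So $\|x\|\le c(\|Ax\|+\|Bx\|)$ for some $c$ and all $x$. By (2.1), $D_t$ is strongly monotone, hence invertible, for $t\in(0,1)$. Thus $\Lambda_t$ is onto for these $t$.

The operator $\Lambda_0$ is also onto. Indeed, every element of $K^\perp$ has the form $Av$. By (3.2), $P_KB$ is injective on $K$ and therefore maps $K$ onto itself. Choose $v'\in K$ with $P_KB(v+v')=0$. Then $v+v'\in X$ and $\Lambda_0(v+v')=Av$. Consequently, $u(t)=\Lambda_t^{-1}b$ is analytic on $[0,1)$ and satisfies (3.1).

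Assume (ii). Then $k:=\dim X\le\dim K^\perp=r$. If $k=r$, every $\Lambda_t$ is invertible and we conclude as before. If $k<r$, then $b\in\operatorname{ran}\Lambda_t$ exactly when all minors of order $k+1$ of the matrix $[\Lambda_t\ \ b]$ vanish. These minors are polynomials in $t$ of degree at most $k$ with at least $r$ zeros, so they vanish identically. Hence (3.1) holds with $u(t)=(\Lambda_t^*\Lambda_t)^{-1}\Lambda_t^*b$, which is analytic on $[0,1)$.

We return to the original space. By (3.1), $S$ and $\mathrm{Fix}(W_t)$ are parallel affine subspaces. So $Gx^*$ and $Gx_t$ are both orthogonal to $x_t-x^*-tu(t)$, and

$$(\mu\eta-\gamma L)\|x_t-x^*\|^2\le\langle Gx_t-Gx^*,\,tu(t)\rangle\le(\mu\kappa+\gamma L)\,t\,\|u(t)\|\,\|x_t-x^*\|.\qquad\square$$

In infinite dimensions, the number $r$ in (ii) cannot be lowered for any $T$.

**Proposition 3.3.** *Let $\dim H=\infty$, and let $T$ be affine and nonexpansive with a fixed point. Suppose that $A$ has finite rank $r\ge1$, and let $t_1,\dots,t_k\in(0,1)$, where $0\le k<r$. Then there is an affine nonexpansive $V$ with $S\neq\emptyset$ and $\mathcal E(T,V)=\{t_1,\dots,t_k\}$.*

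*Proof.* Assume that $T0=0$, and put $K=\ker A$. Identify a $(k+1)$-dimensional subspace of $K^\perp$ linearly with the polynomials in $\xi$ of degree at most $k$. Let $X$ consist of those of degree less than $k$. Let $N$ be multiplication by $\xi$ on $X$ and zero on $X^\perp$.

The operator $B_1=A(\frac12I+\varepsilon N)$ vanishes on $K$ and maps into $K^\perp$. For $\varepsilon=0$, it satisfies (2.1) strictly on the compact unit sphere of $K^\perp$. We may therefore fix $\varepsilon>0$ with $B_1\in\mathcal D$.

Put $Y=K^\perp\cap X^\perp$. Since $\dim K=\infty$, there is a closed subspace $H'$ with $Y\subset H'\subset X^\perp$ that is isometric to $L^2((0,1);Y)$, with $Y$ corresponding to the constant functions. Let $B_2$ be multiplication by the independent variable $\theta$ on $H'$, the identity on $X^\perp\ominus H'$, and zero on $X$. Then $B_2\in\mathcal D$ and $\ker B_2=X$. Since $1/\theta\notin L^2(0,1)$, we have

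$$\operatorname{ran}B_2\cap K^\perp=\operatorname{ran}B_2\cap Y=\{0\}.\tag{3.4}$$

Define

$$\xi(t)=-\frac{4-3t}{2\varepsilon t},\qquad v=\prod_{i=1}^k\big(\xi-\xi(t_i)\big),\qquad Vx=x-\tfrac12(B_1+B_2)x+Av.$$

Then $V$ is nonexpansive, and $0\in S$ because $Av\in K^\perp$. If $W_tx=x$, then $B_2x\in K^\perp$, so $x\in X$ by (3.4). Since $A$ is injective on $K^\perp$, the equation $W_tx=x$ for $x\in X$ is the polynomial identity

$$\tfrac{\varepsilon}{2}\big(\xi-\xi(t)\big)\,x=v.$$

It is solvable exactly when $\xi(t)$ is a root of $v$. As $t\mapsto\xi(t)$ is injective, this means that $t\in\{t_1,\dots,t_k\}$. □

We now come to the main result.

**Theorem 3.4.** *Let $T:H\to H$ be affine and nonexpansive, and suppose that $A$ is neither Fredholm nor of finite rank. Let $x^*\in\mathrm{Fix}(T)$, and let $(m,y)$ be admissible. Then there is a strictly convex quadratic function $g$ with $1$-Lipschitzian gradient such that the affine nonexpansive mapping $V=I-\nabla g$ has the following properties, for all $F,f,\mu,\gamma$ as in Section 1.*

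(a) *$S=\{x^*\}$, so $x^*$ solves the THVIP (1.2).*

(b) *If $m(t)=\infty$, then $\mathrm{Fix}(W_t)=\emptyset$ and $\|x_{s,t}\|\to\infty$ as $s\to0$.*

(c) *If $m(t)<\infty$, then $\mathrm{Fix}(W_t)=\{x_t\}$ and*

$$\|x_t-x^*\|^2=m(t)^2+\|y(t)\|^2.\tag{3.5}$$

(d) *If $m(t)$ and $m(t')$ are finite, then*

$$0\le\|x_t-x_{t'}\|-\|y(t)-y(t')\|\le m(t)+m(t').\tag{3.6}$$

*In particular, for $y\equiv0$ we have $\operatorname{dist}(x^*,\mathrm{Fix}(W_t))=m(t)$ for every $t\in(0,1)$.*

*Proof.* Translate so that $x^*=0$. Choose distinct $\sigma_n\in[1/5,1/4]$ and apply Lemma 2.5. Then apply Lemma 2.6 with $D=A$ and $M=\operatorname{diag}(\sigma_n)$. Put

$$B=D',\qquad b=J\big((\rho_n\beta_n)_n\big),\qquad g(x)=\tfrac12\langle Bx,x\rangle-\langle b,x\rangle.$$

Since $B$ is injective and $0\le B\le I$, the function $g$ has the stated properties.

As $R$ has dense range and $JR=AU$, the range of $J$ lies in $\overline{\operatorname{ran}A}=(\ker A)^\perp$. Hence $b\perp\mathrm{Fix}(T)$ and $0\in S$. The strict monotonicity of $I-V$ gives (a).

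The equation $W_tx=x$ reads $(1-t)Ax+tBx=tb$. By (2.10), it holds exactly when $x=U\zeta$ and

$$(1-t+t\sigma_n)\,\rho_n(\Pi\zeta)_n=t\rho_n\beta_n,\quad\forall n,$$

that is, when $x=U\zeta$ and $\Pi\zeta=w(t)$. By Lemma 2.5, $\mathrm{Fix}(W_t)$ is empty if $m(t)=\infty$ and equals $\{U\zeta_t\}$ otherwise. Lemma 2.2 and the observation following it give (b), and give $x_t=U\zeta_t$ when $m(t)<\infty$. Since $U$ is an isometry, (3.5) and (3.6) follow from (2.5). □

*Remark 3.5.* By Proposition 3.1, any single $T$ as in Theorem 3.4, combined with quadratic objectives, produces every nonzero function $\operatorname{dist}(x^*,\mathrm{Fix}(W_t))$ that arbitrary nonexpansive pairs can produce. We list some choices, with $y\equiv0$ in (a)–(c).

(a) Let $m(t)$ be the reduced denominator of $t$ for rational $t$, and $\infty$ otherwise. Then the inner limit exists exactly for rational $t$.

(b) If $m(t)=e^{1/t}$, every $x_t$ exists but $\|x_t\|\to\infty$. If $m$ is finite and $m(t)\to0$, all hypotheses of [1, Theorem 3.3] hold, and the convergence can be arbitrarily slow.

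(c) If $m\equiv1$, then $x_t\rightharpoonup x^*$ by Lemma 2.3, while $\|x_t-x^*\|=1$ for all $t$. Now extend $T$ and $V$ to $H\oplus\mathbb R$ by the identity on $\mathbb R$. Take $F=I$, $\mu=\gamma=1$, and $f(x,\xi)=(0,\frac12\|x-x^*\|)$. The THVIP has the solution $(x^*,0)$, but the new inner limits are $(x_t,\frac12)$. They converge weakly to a different point of $S$.

(d) If $m\equiv\varepsilon/2$, then $\{x_t\}$ is bounded and reproduces all distances along $y$ within $\varepsilon$. Here $y$ is any weakly continuous curve starting at $0$; compare Proposition 3.1(c).

One may also prescribe $V$ and construct $T$.

**Theorem 3.6.** *Let $V:H\to H$ be affine and nonexpansive with a fixed point, and suppose that $B$ is neither Fredholm nor of finite rank. For each admissible $(m,y)$, there exist $x^*\in H$ and an affine nonexpansive $T$ with self-adjoint linear part for which conclusions (a)–(d) of Theorem 3.4 hold.*

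*Proof.* Let $Vp=p$. Choose distinct $\sigma_n\in[4,5]$ and apply Lemma 2.5. Then apply Lemma 2.6 with $D=B$ and $M=\operatorname{diag}(1/\sigma_n)$. By Lemma 2.5(a), there is $\zeta_1\in Z$ with $\Pi\zeta_1=w(1)=(\beta_n/\sigma_n)_n$. Put

$$x^*=p-U\zeta_1,\qquad Tx=x-D'(x-x^*).$$

Then $\mathrm{Fix}(T)=S=\{x^*\}$. The point $x^*+x$ is fixed by $W_t$ exactly when

$$tBx+(1-t)D'x=tBU\zeta_1=J(tR\zeta_1).$$

By (2.10), this means that $x=U\zeta$ and $\big(t+(1-t)/\sigma_n\big)(\Pi\zeta)_n=t\beta_n/\sigma_n$ for all $n$. The last condition is again $\Pi\zeta=w(t)$, and the proof ends as for Theorem 3.4. □

When both mappings may be chosen, the failure of norm convergence can be written in closed form.

*Example 3.7.* Let $H=L^2(0,1)$. Put $\sigma_n=(n+1)/(2n)$, $h_n(\xi)=\frac{d}{d\xi}\big(\xi^{3/2}\psi_{\sigma_n}(\xi)\big)$, and $c_n=2^{-n}\|h_n\|^{-2}$. Since $\|h_n\|\ge\int_0^1h_n\ge1$, the formulas

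$$Tx=x-\sum_nc_n\langle x,h_n\rangle h_n,\qquad Vx=x-\sum_nc_n\big(\sigma_n\langle x,h_n\rangle-1\big)h_n$$

define affine nonexpansive mappings. By the argument of Lemma 2.4(a), a function orthogonal to all $h_n$ is orthogonal to $\xi^{j+1/2}$ for all $j\ge0$, and so is zero. Thus $S=\mathrm{Fix}(T)=\{0\}$, and $I-V$ is strictly monotone. The unit vectors $z_t=t^{-1/2}\mathbf 1_{(0,t)}$ satisfy $\langle z_t,h_n\rangle=t\psi_{\sigma_n}(t)$. Hence $\mathrm{Fix}(W_t)=\{z_t\}$ for all $t\in(0,1)$.

**Corollary 3.8.** *Let $T:H\to H$ be affine and nonexpansive with a fixed point, and let $V$ range over the affine nonexpansive mappings with $S\ne\emptyset$. The sets $\mathcal E(T,V)$ that occur are exactly:*

(a) *$(0,1)$ alone, if $A$ is Fredholm;*

(b) *$(0,1)$ and its subsets with fewer than $r$ elements, if $A$ has finite rank $r$ and $\dim H=\infty$;*

(c) *all $F_\sigma$ subsets of $(0,1)$, in every other case.*

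*Moreover, the implication "$\mathcal E(T,V)=(0,1)\Rightarrow x_t\to x^*$ in norm" holds for all these $V$ if and only if $A$ is Fredholm or has finite rank.*

*Proof.* The set $(0,1)$ occurs for $V=T$. Parts (a) and (b) follow from Theorem 3.2 and Proposition 3.3. For (c), let $\mathcal E=\bigcup_{n\ge1}\mathcal E_n$, with the $\mathcal E_n$ increasing and closed in $(0,1)$. Apply Theorem 3.4 to $y\equiv0$ and the lower semicontinuous function $m(t)=\inf\{n:t\in\mathcal E_n\}$. Proposition 3.1(a) excludes all other sets. The last assertion follows from Theorem 3.2 and from Theorem 3.4 with $m\equiv1$ and $y\equiv0$. □

**Corollary 3.9.** *Let $V:H\to H$ be affine and nonexpansive with a fixed point, and let $I-V$ be strictly monotone. Then $I-V$ is strongly monotone if and only if, for every affine nonexpansive $T$ with a fixed point, every bounded net $z_t\in\mathrm{Fix}(W_t)$ converges in norm as $t\to0$.*

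*Proof.* One direction is Lemma 2.3. Suppose that $B$ is not strongly monotone. By (2.1), it is not bounded below. Since it is injective, its range is not closed, so it is neither Fredholm nor of finite rank. Theorem 3.6 with $m\equiv1$ and $y\equiv0$ gives a net at distance $1$ from $x^*$. This net converges weakly to $x^*$ by Lemma 2.3, so it has no norm limit. □

*Remark 3.10.* These results compare with [1, 5, 16] as follows.

(a) For each affine $T$, Corollary 3.8 decides which of the two hypotheses of [1, Theorem 3.3] and [5, Theorem 3.2] can be dropped on the class of solvable problems with affine $V$. Theorem 3.2 adds the rate $O(t)$, which by the proof of Proposition 3.1(b) is exact unless $Vx^*=x^*$.

(b) Weak convergence in [1, Proposition 3.1(b)] and [5, Proposition 3.1] cannot be improved to norm convergence, even for affine mappings. By Corollary 3.9, the strong monotonicity in [1, Corollary 3.2(c)] is necessary for each affine $V$ that has a fixed point and for which $I-V$ is strictly monotone.

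(c) The $F_\sigma$ phenomenon found in [16] for nonlinear compositions occurs here for averages of two affine mappings, one of them given in advance. Theorem 3.4 also prescribes the exact distance of the fixed point from the solution, or the approximate shape of the whole curve.

(d) An error bound for $T$ cannot replace (A). Theorem 3.4 applies to $T=P_K$ for every closed subspace $K$ of infinite dimension and codimension, and then $\|x-Tx\|=\operatorname{dist}(x,\mathrm{Fix}(T))$.

(e) Our negative results concern the iterated limit $\lim_{t\to0}\lim_{s\to0}x_{s,t}$. They do not exclude convergence when $s$ and $t$ are suitably coupled.
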